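\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\title{Cost versus Tightness of Smooth Bounds for $k$-clique Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-clique count can be released with edge differential privacy by adding noise proportional to a smooth upper bound on its local sensitivity.
Nguyen, Mishra and Vullikanti recently gave fast estimators for one such bound, derived from the ladder function.
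On graphs with $n$ vertices, their bound can exceed the best one, the smooth sensitivity, by a factor of about $n^{k-3}$.

We determine how far this factor can be reduced at a given cost, for fixed $k$, in the model of randomized monotone real circuits.
The best factor at size $n^{t}$ is $n^{k-(1+o(1))\sqrt{2kt}}$, where the $o(1)$ term vanishes as $t\to\infty$ and $t/k\to0$.
The lower bound is unconditional.
It is matched by a new smooth bound, whose estimator is also an ordinary randomized algorithm of the same cost.
In the same model, approximating the smooth sensitivity within $n^{o(1)}$ needs size $n^{k-1-o(1)}$, and estimating the count with error $n^{o(1)}$ times the smooth sensitivity needs size $n^{(6-4\sqrt2)k-1-o(1)}$.
For unrestricted algorithms running in time $n^t$, we show that the factor is at least $n^{k-O(\sqrt{kt})}$, assuming that planted clique needs time $n^{\Omega(\log n)}$.
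\end{abstract}

\section{Introduction}

Clique counts are basic statistics of a network, and they are hard to release privately because one edge can lie in $\binom{n-2}{k-2}$ cliques of size $k$.
Nissim, Raskhodnikova and Smith \cite{NRS} showed that the noise need not be scaled to this worst case.
It can be scaled to any \emph{smooth upper bound} on the local sensitivity.
The smallest such bound is the smooth sensitivity $S^*$, which is expensive to compute, so algorithms use larger bounds that are cheaper.

Nguyen, Mishra and Vullikanti \cite{NMV} build a smooth bound from the ladder function of \cite{Zhang} and estimate it by sampling.
Their algorithm, \textsc{FastCliqueDP}, runs on networks with millions of edges.
It also inherits the slack of the ladder function.
On $K_{2,n-2}$, for instance, their bound has order at least $n^{k-3}$, while $S^*$ is polylogarithmic for the usual privacy parameters.
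We call the largest ratio of a smooth bound to $S^*$, over all graphs with $n$ vertices, its \emph{looseness}.
This raises the question of whether the slack comes from the ladder function, or whether every cheap bound has it.

We show that nearly all of it is unavoidable, and we identify the part that can be removed.
Throughout, $k\ge4$ is fixed, $n\to\infty$, and the smoothness parameter satisfies $n^{-o(1)}\le\beta\le1$.
Our unconditional lower bounds are for randomized \emph{monotone real circuits}.
These may sample and hash independently of the data, and may combine intermediate values by sums, products of nonnegative numbers, maxima, medians, thresholds or any other nondecreasing operations.

\begin{table}[h]
\centering\small
\caption{Looseness of smooth bounds for the $k$-clique count. Factors $n^{o(1)}$ are suppressed. Costs refer only to estimating the bound, and size means monotone real circuit size.}
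\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lll@{}}
\toprule
Smooth bound & Looseness & Reference\\
\midrule
Global sensitivity & $n^{k-2}$ & Lemma \ref{lem:R}\\
Ladder bound of \cite{NMV} & $n^{k-3}$ & Section \ref{sec:prelims}\\
New bound, size and time $n^{t+6}$ & at most $n^{k-\sqrt{2kt}+2t+1}$ & Theorem \ref{thm:upper}\\
Any bound, size $n^{t}$ & at least $n^{k-\sqrt{2k(t+1)}-(t+5)/2}$ & Corollary \ref{cor:main}\\
Any bound, time $n^{t}$ (conditional, $t\ge2$) & at least $n^{k-O(\sqrt{kt})}$ & Theorem \ref{thm:general}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Our contributions.}\\
(1) We prove that a smooth bound estimated by monotone real circuits of size $n^t$ has looseness at least about $n^{k-\sqrt{2kt}}$, for $1\ll t\ll k$ (Theorem \ref{thm:lower} and Corollary \ref{cor:main}).
The hard graphs are random graphs with a hidden coloring.
Their smooth sensitivity is $n^{o(1)}$, yet a small circuit that is large on a big clique must also be large on them.

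\noindent
(2) We construct a smooth bound that matches this, including the constant $\sqrt2$ (Theorem \ref{thm:upper}).
Its estimator gives the kind of approximation that \textsc{FastCliqueDP} requires.
At cost about $n^7$ it already has looseness $n^{k-\sqrt{2k}+3+o(1)}$.
The gain over the ladder bound is asymptotic, and our analysis shows a gain for $k\ge17$.

\noindent
(3) We bound the cost of full accuracy in the same model.
Looseness $n^{o(1)}$ needs size $n^{k-1-o(1)}$, which is within a factor of about $n$ of exhaustive enumeration (Theorem \ref{thm:exact}).
Avoiding sensitivity estimation altogether still leaves an exponent linear in $k$: an estimator of the count with error $n^{o(1)}S^*$, private or not, needs size $n^{0.343k-1}$ (Theorem \ref{thm:lower}).

\noindent
(4) Under the Strongish Planted Clique Hypothesis \cite{MRS}, the lower bound in (1) holds for all algorithms, up to the constant in front of $\sqrt{kt}$ (Theorem \ref{thm:general}).

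\section{Related work}

Smooth sensitivity was computed for triangles in \cite{NRS} and for stars in \cite{Karwa}.
The hardness results of \cite{Karwa,Zhang} concern the exact local sensitivity at a prescribed distance, and do not limit what a looser bound can achieve.
Calibrating noise to a randomized estimate of a smooth bound is due to \cite{NHSV}, and \cite{NMV} applies this to cliques using the samplers of \cite{ERS,JS}.
The residual sensitivity of Dong and Yi \cite{DY} is within a constant factor of $S^*$ for constant $\beta$, at a polynomial cost whose exponent depends on the pattern.
Lemma \ref{lem:R} is a simple form of their comparison.

Our lower bounds use Razborov's approximation method \cite{Raz,AB}, which Pudl\'ak \cite{Pud} extended to real gates.
Those works use colorable graphs as negative inputs.
Rossman \cite{Ros} used sparse random graphs, together with sunflowers analyzed by Janson's inequality.
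Lemma \ref{lem:sunflower} is a weighted and colored variant of the clique-sunflower lemma of Cavalar, Kumar and Rossman \cite{CKR}.

The closest earlier result is by B{\l}asiok and Meierh\"ofer \cite{BM}.
They show that separating $G(n,n^{-2/(k-1)})$ from a clique on about $n^{1-\sigma}$ vertices needs Boolean monotone size $n^{\Omega(\sigma^2k)}$, and they give a circuit with an exponent of the same order.
So the quadratic shape of our trade-off already appears there, for one pair of distributions.
To get the sharp constant we combine coloring with sparsity.
In our argument, either one alone gives only half the exponent.
We also need an upper bound that is smooth and valid on every graph.
It keeps partial cliques in small tables, an idea that Amano \cite{Amano} used for random graphs.

\section{Preliminaries}
\label{sec:prelims}

Graphs have vertex set $V=[n]$, and $G(U)$ is the subgraph induced by $U$.
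We write $f_j(G)$ for the number of $j$-cliques, with $f_0=1$, and we set $r=k-2$.
Constants in $O(\cdot)$ may depend on $k$, except in exponents.
Two graphs are neighbors, $G\sim G'$, if they differ in one edge, and $d(G,G')$ is the number of edges in which they differ.
If $A_{uv}$ denotes the set of common neighbors of $u$ and $v$, the local sensitivity of $f_k$ is $LS(G)=\max_{u\ne v}f_r(G(A_{uv}))$.

\begin{definition}[Smooth bounds \cite{NRS}]
A function $S$ is a $\beta$-smooth upper bound if $S(G)\ge LS(G)$ for all $G$, and $S(G)\le e^\beta S(G')$ for all $G\sim G'$.
The smallest one is $S^*(G)=\max_{G'}e^{-\beta d(G,G')}LS(G')$.
The looseness of $S$ is $\max_G S(G)/S^*(G)$.
\end{definition}

A random variable $\tilde S$ is a $(\gamma,\delta)$-\emph{upper approximation} of $S$ if, for each $G$, we have $S(G)\le\tilde S(G)\le e^\gamma S(G)$ with probability at least $1-\delta$.
Let $\epsilon\le1$, and let $\gamma=\beta$ be a small enough constant multiple of $\epsilon/\log(2/\delta)$.
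Then $f_k(G)+\mathrm{Lap}(2\tilde S(G)/\epsilon)$ is $(\epsilon,O(\delta))$-edge differentially private \cite{NHSV,NMV}.
Our range of $\beta$ therefore covers constant $\epsilon$ and inverse polynomial $\delta$.

\begin{definition}[Monotone real circuits \cite{Pud}]
The inputs are the $\binom n2$ edge indicators and arbitrary real constants.
Each gate applies a function $\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments.
The size is the number of gates.
A randomized circuit is a distribution over circuits of the stated size, independent of the input.
\end{definition}

Samplers whose choices depend on the graph, such as those of \cite{ERS,JS}, need not be of this form.
They are covered by the conditional bound of Section \ref{sec:general}.

\textbf{Problem Statement.}
Given $k$ and $t$, find the least looseness of a $\beta$-smooth upper bound that has an upper approximation of cost $n^{t}$.

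\textbf{Extension counts.}
For $I\subseteq V$ with $2\le|I|\le k$, let $\ext(I)$ be the number of $(k-|I|)$-cliques among the common neighbors of $I$.
The set $I$ need not be a clique.
Let $R(G)=\max_I\ext(I)$.
Sets of size $k$ show that $R(G)\ge1$.

\begin{lemma}
\label{lem:R}
$e^{-k^2}R(G)\le S^*(G)\le O(\beta^{-r})R(G)$. In particular, $S^*(G)=n^{\pm o(1)}R(G)$.
\end{lemma}

\begin{proof}
Making $I$ a clique takes fewer than $k^2$ insertions and gives a graph with local sensitivity at least $\ext(I)$.
This proves the first inequality.

For the second, let $d(G,G')=d$, and let $W$ be the set of at most $2d$ endpoints of changed edges.
Consider an $r$-clique $K$ among the common neighbors of $u,v$ in $G'$.
Then $K\setminus W$ is counted in $G$ by $\ext(\{u,v\}\cup(K\cap W))$.
There are at most $(2d+1)^r$ choices of $K\cap W$, so $LS(G')\le(2d+1)^rR(G)$.
Finally, $\max_de^{-\beta d}(2d+1)^r=O(\beta^{-r})$.
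\end{proof}

\textbf{The ladder bound.}
With $\hat a=\max_{u\ne v}|A_{uv}|$, the bound of \cite{NMV} is
\[
S_{\rm lad}(G)=\max_{d\ge0}e^{-\beta d}\min\Big\{LS(G)+\tbinom{\hat a+d}{r}-\tbinom{\hat a}{r},\ \tbinom{n-2}{r}\Big\}.
\]
The difference of binomials is at most $n^{r-1}(d+1)^r$, so $S_{\rm lad}\le LS+O(\beta^{-r}n^{k-3})$.
On $K_{2,n-2}$, the term $d=1$ is $\Omega(n^{k-3})$ and $R=2$.
Hence the looseness of $S_{\rm lad}$ is $n^{k-3\pm o(1)}$.

\section{Approach}

We first state the lower bound and the construction that matches it.
For $0<\sigma\le1$, let
\[
\kappa(\sigma)=2\big(\sqrt{1+\sigma}-1\big)^2k .
\]
This is about $\sigma^2k/2$ for small $\sigma$, and $\kappa(1)=(6-4\sqrt2)k>0.343k$.

\begin{theorem}
\label{thm:lower}
Fix $k\ge4$ and $0<\sigma\le1$, and let $n^{-o(1)}\le\beta\le1$.
A randomized monotone real circuit has size at least $n^{\kappa(\sigma)-1-o(1)}$ if its output $Y$ has either of the following guarantees, with probability at least $2/3$ on each graph $G$:
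\begin{enumerate}
\item[(a)] $LS(G)\le Y\le n^{(1-\sigma)(k-2)+o(1)}S^*(G)$;
\item[(b)] $|Y-f_k(G)|\le f_k(G)/2+n^{2(1-\sigma)+o(1)}S^*(G)$.
\end{enumerate}
\end{theorem}

Part (a) does not assume smoothness, and part (b) does not assume privacy.
Part (b) cannot extend to $\sigma=0$, because $f_k\le n^2LS$ and so the output $0$ has error at most $n^2S^*$.

\begin{theorem}
\label{thm:upper}
Fix $k\ge4$ and $t>0$, and let $\beta,\gamma,\delta\in(0,1]$.
There is a $\beta$-smooth upper bound $S_t$ with
\[
S_t(G)\le O\big(\beta^{-r}\log^rn\big)\cdot n^{k-\sqrt{2kt}+2t+1}\cdot S^*(G)\qquad\text{for all }G.
\]
A $(\gamma,\delta)$-upper approximation of $S_t$ is computed by a randomized monotone real circuit of size $O(n^{t+6}\gamma^{-2}\log(2/\delta))$, and by a randomized algorithm with that many operations.
\end{theorem}

\begin{corollary}
\label{cor:main}
Let $n^{-o(1)}\le\beta,\gamma\le1$ and $1/\mathrm{poly}(n)\le\delta\le1/3$.
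Consider the $\beta$-smooth upper bounds that have a $(\gamma,\delta)$-upper approximation by randomized monotone real circuits of size $n^{t+o(1)}$.
Let $L(k,t)$ be the infimum of all $L$ such that one of them has looseness at most $n^{L+o(1)}$.
Then
\[
k-\sqrt{2k(t+1)}-\tfrac{t+5}2\ \le\ L(k,t)\ \le\ k-\sqrt{2k(t-6)}+2t-11,
\]
where the upper bound requires $t>6$.
Thus $L(k,t)=k-(1+o(1))\sqrt{2kt}$ as $t\to\infty$ and $t/k\to0$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper} with $t-6$ in place of $t$.
For the lower bound, we may assume $L=(1-\sigma)(k-2)$ with $0<\sigma\le1$.
Theorem \ref{thm:lower}(a) gives $\kappa(\sigma)\le t+1$, which rearranges to $\sigma k\le\sqrt{2k(t+1)}+(t+1)/2$.
Now use $L\ge k-2-\sigma k$.
\end{proof}

Section \ref{sec:method} proves a general indistinguishability lemma, and Section \ref{sec:hard} applies it to two families of graphs.
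Section \ref{sec:upper} constructs $S_t$.
Section \ref{sec:general} treats unrestricted algorithms.

\subsection{Two distributions that small circuits cannot separate}
\label{sec:method}

Fix an integer $c\ge2$ and constants $\alpha>0$ and $0<\sigma<1$.
Let $\Gamma$ be a graph on $V$, and let $\ed(X)$ be the number of its edges inside $X$.
Set $p=n^{-\alpha}$ and
\[
x(X)=\sigma|X|-\alpha\ed(X).
\]
We define two random subgraphs of $\Gamma$.
\begin{itemize}
\item For $G^+$, put each vertex in a set $B$ independently with probability $n^{-\sigma}$. Keep the edges inside $B$.
\item For $G^-$, give each vertex a uniform color in $[c]$ and mark each edge with probability $p$, all independently. Keep the marked edges whose ends have different colors.
\end{itemize}

\begin{lemma}
\label{lem:method}
Let $\cS$ be a family of sets of size at most $c$ that is closed under subsets and contains $\emptyset$ and all edges of $\Gamma$.
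Suppose that, for a constant $\kappa$,
\begin{enumerate}
\item[(i)] $x(X)>0$ for every nonempty $X\in\cS$;
\item[(ii)] $x(X)+x(X')-x(X\cap X')\ge\kappa$ whenever $X,X'\in\cS$ and $X\cup X'\notin\cS$.
\end{enumerate}
Fix $\eta>0$.
Then every randomized monotone real circuit $Y$ of size at most $n^{\kappa-\eta}$ satisfies
$\Pr[Y(G^+)\ge y]\le\Pr[Y(G^-)\ge y]+o(1)$, uniformly in the circuit and in $y\in\mathbb R$.
\end{lemma}

The proof replaces each gate by a family of small sets carrying real values.
Call $X$ \emph{alive} if its vertices have distinct colors and all edges of $\Gamma$ inside it are marked.
Subsets of alive sets are alive.
Let $\Lambda=\ln^2n$ and $w(X)=p^{\ed(X)}\Lambda^{-|X|}$.
A set $Z$ is \emph{overloaded} in a family $\cF\subseteq\cS$ if
\[
\sum_{X\in\cF,\ X\supsetneq Z}w(X)/w(Z)\ge1 .
\]
If $Z$ is not overloaded, then
\begin{equation}
\label{eq:load}
\sum_{X\in\cF,\ X\supseteq Z}w(X)/w(Z)\le2 .
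\end{equation}

\begin{lemma}
\label{lem:sunflower}
Let $Z$ be an inclusion-maximal overloaded set in $\cF$.
The probability that $Z$ is alive and no $X\in\cF$ with $X\supsetneq Z$ is alive is at most $\exp(-\Lambda/(2^{c+2}c^{2c+1}))$.
\end{lemma}

\begin{proof}
Condition on the colors and marks inside $Z$, with $Z$ alive.
For some $s\in[c]$, the members $X\supsetneq Z$ with $|X\setminus Z|=s$ have total weight at least $w(Z)/c$.
Give every vertex outside $Z$ a uniform \emph{target} among the $c-|Z|\ge s$ colors not used on $Z$.
Each such $X\setminus Z$ gets distinct targets with probability at least $c^{-c}$.
So we can fix the targets such that the members with distinct targets form a family $\cF'$ of weight at least $c^{-c-1}w(Z)$.

For $X\in\cF'$, let $E_X$ be the event that every vertex of $X\setminus Z$ has its target color and every edge of $\Gamma$ inside $X$ is marked.
This event makes $X$ alive.
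Its probability is $c^{-s}\Lambda^sw(X)/w(Z)$, so
\[
\mu:=\sum_{X\in\cF'}\Pr[E_X]\ge c^{-2c-1}\Lambda^s .
\]
Each $E_X$ is a conjunction of bits from one independent collection, and $E_X,E_{X'}$ share no bit if $X\cap X'=Z$.
Janson's inequality \cite[Theorem 2.14]{JLR} bounds the probability that no $E_X$ occurs by $\exp(-\mu^2/(2\Delta))$.
Here $\Delta$ is the sum of $\Pr[E_X\cap E_{X'}]$ over ordered pairs with $X\cap X'\supsetneq Z$, including $X=X'$.

If $X\cap X'=Z'\supsetneq Z$, then
\[
\Pr[E_{X'}\mid E_X]\le p^{\ed(X')-\ed(Z')}\le\Lambda^{s-1}w(X')/w(Z').
\]
By maximality, \eqref{eq:load} applies to $Z'$, and each $X$ has at most $2^c$ subsets $Z'$.
Hence $\Delta\le2^{c+1}\Lambda^{s-1}\mu$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:method}]
By averaging, it suffices to treat a deterministic circuit.
To each input or gate $g$ we assign a family $\cF\subseteq\cS$ and values $a:\cF\to\mathbb R$, depending only on the circuit.
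The family contains $\emptyset$ and has no overloaded set.
We show that, with probability $1-o(1)$, every $g$ satisfies
\begin{align}
g(G^+)&\le\max\{a(X):X\in\cF,\ X\subseteq B\},\label{eq:plus}\\
g(G^-)&\ge\max\{a(X):X\in\cF,\ X\text{ alive}\}.\label{eq:minus}
\end{align}

\textbf{Inputs.}
A constant gets $\cF=\{\emptyset\}$ with its own value.
The indicator of a pair $uv$ gets $a(\emptyset)=0$, and also $a(\{u,v\})=1$ if $uv$ is an edge of $\Gamma$.
Both inequalities hold, and no set is overloaded.

\textbf{Merging.}
Let $g=\phi(g_1,g_2)$.
For all $X\in\cF_1$ and $X'\in\cF_2$ with $X\cup X'\in\cS$, insert $X\cup X'$ with value $\phi(a_1(X),a_2(X'))$.
Here and below, a set inserted more than once keeps its largest value.
Inequality \eqref{eq:minus} is inherited, because subsets of alive sets are alive and $\phi$ is nondecreasing.
Inequality \eqref{eq:plus} is inherited unless some pair with $X\cup X'\notin\cS$ lies in $B$.
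For one such pair, with $Z=X\cap X'$, this has probability
\[
n^{-\sigma|X\cup X'|}=n^{-(x(X)+x(X')-x(Z))}\,p^{\ed(X)+\ed(X')-\ed(Z)}\le n^{-\kappa}\Lambda^{2c}\,w(X)\frac{w(X')}{w(Z)} .
\]
Sum over $X'\supseteq Z$, then over $Z\subseteq X$, then over $X$.
Two applications of \eqref{eq:load} bound the total by $2^{c+2}\Lambda^{2c}n^{-\kappa}$.
Over all gates this is $o(1)$.

\textbf{Pruning.}
While some set is overloaded, take a maximal one, $Z$.
Let $X_0$ have the least value among the members that strictly contain $Z$.
Delete $X_0$, and insert $Z$ with value $a(X_0)$.
This preserves \eqref{eq:plus}, since $Z\subseteq X_0$.
It preserves \eqref{eq:minus} outside the event of Lemma \ref{lem:sunflower}, which has probability $n^{-\omega(1)}$.
Each step decreases $\sum_{X\in\cF}|X|$, so there are $O(n^c)$ steps per gate.
The total failure probability is again $o(1)$.

\textbf{The output gate.}
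If $a(\emptyset)\ge y$, then $Y(G^-)\ge y$ with probability $1-o(1)$, by \eqref{eq:minus}.
Otherwise, $Y(G^+)\ge y$ and \eqref{eq:plus} together force a nonempty member of $\cF$ to lie in $B$.
This has probability at most $\Lambda^c\sum_{\emptyset\ne X\in\cF}n^{-x(X)}w(X)$.
On $\cS$, the function $x$ takes values in a fixed finite set, so this is $o(1)$ by (i) and \eqref{eq:load}.
\end{proof}

\subsection{Hard graphs}
\label{sec:hard}

We want $G^-$ to be as dense as possible while $R(G^-)$ stays bounded.
Without a coloring, the edge probability would have to be about $n^{-2/k}$.
A coloring with $c\ll k$ colors excludes all large cliques, and the probability can then be about $n^{-1/k}$.

\begin{lemma}
\label{lem:sparse}
Let $\Gamma=K_n$, $2\le c<k$ and $\alpha=2/(2k-c-1)$.
Then $f_k(G^-)=0$, and $R(G^-)=O(1)$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The first claim holds because $G^-$ is $c$-colorable.
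Let $q=3k^2$, and suppose that $\ext(I)>k!\,q^k$.
The cliques counted by $\ext(I)$ have size $j=k-|I|\ge1$.
Each is extended by any vertex of $I$, so $j\le c-1$.
The sunflower lemma \cite{ER} says that among more than $j!(q-1)^j$ sets of size $j$, some $q$ have all their pairwise intersections equal to one core.
Take $q$ such cliques, each with $s$ vertices outside the core, where $1\le s\le c-1$.

Together with $I$, they span $k-s+qs$ vertices and at least
\[
q\Big(\tbinom s2+s(k-s)\Big)=qs\Big(k-\tfrac{s+1}2\Big)\ge qs\Big(k-\tfrac c2\Big)
\]
edges.
Since $\alpha(k-c/2)\ge1+1/(2k)$, the expected number of these configurations is $O(n^{k-qs/(2k)})=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $u=\sqrt{1+\sigma}$, $c_0=2k(1-1/u)$ and $c=\lfloor c_0\rfloor<k$.
Then $\kappa(\sigma)=c_0u(u-1)$.
If $c_0<2$, then $u<4/3$, so $\kappa(\sigma)<1$ and there is nothing to prove.
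Otherwise, take $\Gamma$ and $\alpha$ from Lemma \ref{lem:sparse}.
We have
\[
\frac{\alpha(c-1)}2=\frac{c-1}{2k-c-1}\le\frac{c_0}{2k-c_0}=u-1 .
\]
Since $\sigma=(u+1)(u-1)$ and $u(u-1)<1$, it follows that
\[
\alpha(c-1)<\sigma\qquad\text{and}\qquad \sigma c-\alpha\tbinom c2\ge c\,u(u-1)\ge\kappa(\sigma)-1 .
\]

Fix $\eta>0$, and choose $\sigma'$ with $\alpha(c-1)<\sigma'<\sigma$ and $c(\sigma-\sigma')\le\eta$.
We apply Lemma \ref{lem:method} with $\sigma'$, taking $\cS$ to be all sets of size at most $c$.
A set of size $\ell$ has $x$-value $x_\ell=\sigma'\ell-\alpha\binom\ell2$.
This sequence is concave and strictly increasing for $0\le\ell\le c$, which gives (i).
For (ii), let $X,X',X\cap X'$ have sizes $i,j,z$, with $i+j-z>c$.
Monotonicity and then concavity give
\[
x_j-x_z\ge x_{z+c-i}-x_z\ge x_c-x_i .
\]
So (ii) holds with $\kappa=x_c\ge\kappa(\sigma)-1-\eta$.

It remains to see that $Y$ separates the two distributions.
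With probability $1-o(1)$ we have $|B|=\Theta(n^{1-\sigma'})$.
Also with probability $1-o(1)$ we have $S^*(G^-)\le n^{o(1)}$, by Lemmas \ref{lem:R} and \ref{lem:sparse}.

\emph{Case (a).}
The guarantee gives $Y(G^+)\ge\binom{|B|-2}r=\Omega(n^{(1-\sigma')r})$ and $Y(G^-)\le n^{(1-\sigma)r+o(1)}$.

\emph{Case (b).}
Here $f_k(G^+)=\binom{|B|}k$ and $R(G^+)\le|B|^{k-2}$, so the second error term is $o(f_k(G^+))$.
The guarantee gives $Y(G^+)=\Omega(n^{(1-\sigma')k})$ and $Y(G^-)\le n^{2(1-\sigma)+o(1)}$.

In both cases, some threshold is reached with probability at least $2/3-o(1)$ on $G^+$ and at most $1/3+o(1)$ on $G^-$.
So the size exceeds $n^{\kappa(\sigma)-1-2\eta}$ for all large $n$.
\end{proof}

A smooth bound must dominate $S^*$, and not only $LS$.
It is therefore large even on some triangle-free graphs, which gives a stronger lower bound when the looseness is $n^{o(1)}$.

\begin{theorem}
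\label{thm:exact}
Fix $k\ge4$, and let $n^{-o(1)}\le\beta\le1$.
Suppose a randomized monotone real circuit satisfies $S^*(G)\le Y\le n^{o(1)}S^*(G)$ with probability at least $2/3$ on each $G$.
Then its size is at least $n^{k-1-o(1)}$.
Size $O(n^k)$ suffices for this guarantee.
\end{theorem}

\begin{proof}
Enumeration computes $R(G)$ with $O(n^k)$ gates, and a suitable multiple of $R(G)$ has the guarantee by Lemma \ref{lem:R}.

For the lower bound, let $h=k-1$, $\alpha=1/h$ and $c=2h$.
Let $\Gamma$ be a balanced complete bipartite graph, and let $\cS$ consist of the sets with at most $h$ vertices on each side.
We first evaluate $x$ at $\sigma=1$.
If $X$ has $h-i$ vertices on the left and $h-j$ on the right, then $x(X)=h-ij/h$.
This is at least $1$ for nonempty $X$.

Let $X,X',X\cap X'$ have parameters $(i_1,j_1),(i_2,j_2),(i_0,j_0)$.
Suppose $X\cup X'$ has more than $h$ vertices on one side, say the left.
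Then $i_1+i_2<i_0$ and $j_1,j_2\le j_0$, so
\[
x(X)+x(X')-x(X\cap X')=h+(i_0j_0-i_1j_1-i_2j_2)/h\ge h .
\]
Hence, for $\sigma=1-\eta$ with $0<\eta<1/(4h)$, conditions (i) and (ii) hold with $\kappa=h-4h\eta$.

With probability $1-o(1)$, the set $B$ has $\Omega(n^\eta)$ vertices on each side.
Taking $I$ to be $h$ of them on one side shows that $R(G^+)=\Omega(n^\eta)$.
The graph $G^-$ has no triangle, so $\ext(I)=0$ for $|I|\le k-2$.
For $|I|=h$, the count $\ext(I)$ is stochastically dominated by $\mathrm{Bin}(n,1/n)$.
A union bound gives $R(G^-)\le\ln n$ with probability $1-o(1)$.
By Lemma \ref{lem:R}, the threshold $n^{\eta/2}$ separates the two distributions.
So the size exceeds $n^{h-(4h+1)\eta}$ for all large $n$.
\end{proof}

\textbf{Remark.}
These bounds do not rely on the true count being zero.
Add $\lfloor n/k\rfloor$ disjoint $k$-cliques on new vertices to both distributions of Theorem \ref{thm:lower}(a), treating the new inputs as constants.
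The negative graph now has $\Theta(n)$ cliques of size $k$ and still has $S^*\le n^{o(1)}$, so noise scaled to $S^*$ is negligible.
Yet a circuit below the size bound that dominates $LS$ with probability $2/3$ outputs at least $n^{(1-\sigma)(k-2)}$ on it, with probability at least $2/3-o(1)$.

\subsection{Algorithm \textsc{Many.Cliques} and a matching smooth bound}
\label{sec:upper}

The new bound measures how sparsely the vertices can be sampled while the sample still contains many cliques.
It is smooth because one edge rarely belongs to the sample.
It is cheap because a test for $P$ cliques needs tables with only $O(P)$ cells.

Let $\theta=(\sqrt{t^2+2kt}-t)/k\in(0,1)$, so that $t=\theta^2k/(2(1-\theta))$.
Set
\[
P=\lceil(k+2)^kn^{t+\theta}\rceil,\qquad M=4rP .
\]
Let $N^+(v)$ be the set of neighbors of $v$ that are larger than $v$.

\begin{algorithm}[H]
\caption{\textsc{Many.Cliques}\\ \textbf{Input:} $G$ and an integer $m\in[n]$\\ \textbf{Output:} Accept or reject}
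\begin{algorithmic}[1]
\STATE Put each vertex in $U$ independently with probability $1/m$
\STATE $T_{0,1}:=U$, and $T_{0,z}:=\emptyset$ for $z=2,\dots,M$
\FOR{$\ell=0,\dots,r-2$}
\STATE Draw a uniformly random map $h_\ell:[M]\times V\to[M]$
\STATE For each $z'\in[M]$, set $T_{\ell+1,z'}:=\bigcup\{T_{\ell,z}\cap N^+(v):\ v\in T_{\ell,z},\ h_\ell(z,v)=z'\}$
\ENDFOR
\STATE Accept if and only if $Q:=\sum_{\ell=0}^{r-1}\sum_{z}|T_{\ell,z}|\ge P$
\end{algorithmic}
\end{algorithm}

Once $U$ and the maps are fixed, each membership bit of $T_{\ell+1,z'}$ is an OR of ANDs of earlier bits and edge indicators.
So the test is a monotone circuit of size $O(Mn^2)$.
Its outcome depends only on the edges inside $U$.
Let $\varphi_m(G)$ be its acceptance probability.

\begin{lemma}
\label{lem:accept}
If $f_r(G)\ge4Pm^r$, then $\varphi_m(G)\ge2^{-r-3}$.
\end{lemma}

\begin{proof}
Let $\nu(Z)$ be the number of $r$-cliques containing $Z$.
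Choose $Z$ with $|Z|\le r$ to maximize $\mu=\nu(Z)m^{|Z|-r}$.
Comparing with the empty set gives $\mu\ge4P>1$, so $|Z|<r$.
Let $W$ count the $r$-cliques $K\supseteq Z$ with $K\setminus Z\subseteq U$.
Then $\E W=\mu$.
Grouping pairs of cliques by their intersection $Z'$ gives
\[
\E W^2\le\sum_{K\supseteq Z}m^{|Z|-r}\sum_{Z\subseteq Z'\subseteq K}\nu(Z')m^{|Z'|-r}\le2^r\mu^2 .
\]
By the Paley--Zygmund inequality, $W\ge\mu/2\ge2P$ with probability at least $2^{-r-2}$.
In that case $G(U)$ has $2P$ distinct nonempty cliques of size at most $r$, and we fix them.

For a clique $v_0<\dots<v_\ell$, put $z_0=1$ and $z_{i+1}=h_i(z_i,v_i)$.
By induction, $\{v_i,\dots,v_\ell\}\subseteq T_{i,z_i}$.
So the triple $(\ell,z_\ell,v_\ell)$ is counted by $Q$.
Two distinct cliques give the same triple only if some $h_i$ sends their two different arguments to the same cell.
This has probability at most $r/M$.
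The expected number of colliding pairs is thus at most $2P^2r/M=P/2$.
With probability at least $1/2$ there are at most $P$ such pairs, and then $Q\ge P$.
\end{proof}

A collision merges two sets, and the union can contain cliques that lie in neither.
The next lemma shows that this costs only a constant factor.

\begin{lemma}
\label{lem:reject}
$\varphi_m(G)\le(2^r/P)\sum_{\ell=1}^rf_\ell(G)m^{-\ell}$.
\end{lemma}

\begin{proof}
Let $C_j(T)$ be the number of nonempty cliques of size at most $j$ in $G(T)$, and let $\Phi_\ell=\sum_zC_{r-\ell}(T_{\ell,z})$.
Then $Q\le\sum_{\ell<r}\Phi_\ell$ and $\E\Phi_0=\sum_{\ell=1}^rf_\ell m^{-\ell}$.

Condition on level $\ell$, and put $j=r-\ell-1$.
List the sets $T_{\ell,z}\cap N^+(v)$, over all pairs $(z,v)$ with $v\in T_{\ell,z}$, as $D_1,D_2,\dots$.
Classifying the cliques of $T_{\ell,z}$ by their least vertex gives $\sum_iC_j(D_i)\le\Phi_\ell$.
A clique in a union of sets splits into one possibly empty clique in each set, and these parts determine it.
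Therefore, for any set $J$ of indices,
\[
1+C_j\Big(\bigcup_{i\in J}D_i\Big)\le\prod_{i\in J}\big(1+C_j(D_i)\big).
\]
Each $D_i$ goes to a given cell independently with probability $1/M$.
So the conditional expectation of $\Phi_{\ell+1}$ is at most
\[
M\Big(\prod_i\big(1+C_j(D_i)/M\big)-1\Big)\le M\big(e^{\Phi_\ell/M}-1\big),
\]
which is at most $2\Phi_\ell$ when $\Phi_\ell\le M$.
Hence $\E\min(\Phi_{\ell+1},M)\le2\,\E\min(\Phi_\ell,M)$, and so $\E\min(Q,M)\le2^r\E\Phi_0$.
Since $P\le M$, Markov's inequality finishes the proof.
\end{proof}

Next we show that a graph with many cliques of some size has a large extension count.
The first step is the double counting of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

\begin{lemma}
\label{lem:extremal}
Let $b\ge1$ be the least real number with $f_\ell(G)\le Pb^\ell$ for all $1\le\ell\le r$.
Then $b^r\le n^{(1-\theta)r}R(G)$.
\end{lemma}

\begin{proof}
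Let $0\le\ell<r$ and $i=k-\ell$.
For an $\ell$-clique $X$, let $d_X$ be its number of common neighbors.
Then $\sum_X\binom{d_X}i=\sum_{|I|=i}\ext(I)\le\binom niR$.
Writing $y_+=\max(y,0)$, this gives $\sum_X(d_X-k)_+^i\le n^iR$.
By H\"older's inequality,
\begin{equation}
\label{eq:step}
f_{\ell+1}\le\sum_Xd_X\le kf_\ell+nR^{1/i}f_\ell^{1-1/i}.
\end{equation}

Write $b=n^{1-\sigma}$ and $R=n^\rho$, where $0\le\sigma\le1$ and $\rho\ge0$.
Suppose the lemma fails, that is, $\sigma r+\rho<\theta r$.
Then $\sigma<\theta<1$, so $b>1$.
By minimality of $b$, we have $f_\ell=Pb^\ell$ for some $\ell\le r$.

Let $F_\ell=\max(1,f_\ell b^{-\ell})$, so $F_0=1$.
If $R\le b^\ell$, then \eqref{eq:step} and $i\le k$ give
\[
f_{\ell+1}b^{-\ell-1}\le F_\ell\big(k+n^\sigma(Rb^{-\ell})^{1/k}\big).
\]
If $R>b^\ell$, then $f_{\ell+1}\le nf_\ell$ gives $f_{\ell+1}b^{-\ell-1}\le F_\ell n^\sigma$.
In both cases,
\[
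F_{\ell+1}\le(k+1)F_\ell\,n^{\psi(\ell)},\qquad\text{where}\quad\psi(y)=\Big(\sigma-\frac{((1-\sigma)y-\rho)_+}k\Big)_+ .
\]
The function $\psi$ is nonincreasing, and $\sigma k+\rho\le(k/r)(\sigma r+\rho)<\theta k$.
Therefore
\[
\sum_{\ell\ge0}\psi(\ell)\le\sigma+\int_0^\infty\psi=\sigma+\frac{\sigma\rho+\sigma^2k/2}{1-\sigma}\le\sigma+\frac{(\sigma k+\rho)^2}{2k(1-\sigma)}\le\theta+t .
\]
So $F_\ell\le(k+1)^kn^{t+\theta}<P$ for every $\ell\le r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
With $C=2^{r(r+3)+2}$, define
\[
\lambda(G)=\sum_{m=1}^n\varphi_m(G),\qquad S_t(G)=CP\big(\lambda(G)+2r/\beta\big)^r .
\]

\textbf{Upper bound on $LS$.}
Let $m_0=\lfloor(f_r/(4P))^{1/r}\rfloor\le n$.
Lemma \ref{lem:accept} gives $\lambda\ge2^{-r-3}m_0$.
Hence
\[
LS\le f_r\le4P(m_0+1)^r\le CP(\lambda+1)^r\le S_t .
\]

\textbf{Smoothness.}
If $G\sim G'$, then $U$ contains both ends of the changed edge with probability $m^{-2}$.
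So $|\lambda(G)-\lambda(G')|\le\sum_mm^{-2}<2$, and $S_t(G)/S_t(G')\le(1+\beta/r)^r\le e^\beta$.

\textbf{Looseness.}
Take $b$ from Lemma \ref{lem:extremal}.
For $m\ge b$, Lemma \ref{lem:reject} gives $\varphi_m\le r2^rb/m$.
Thus $\lambda=O(b\log n)$, and
\[
S_t\le O(\beta^{-r}\log^rn)\cdot n^{t+\theta+(1-\theta)r}R .
\]
The exponent equals $k-2-\theta k+3\theta+t$.
This is at most $k-\sqrt{2kt}+2t+1$, because $\theta k\ge\sqrt{2kt}-t$ and $\theta<1$.
Lemma \ref{lem:R} gives $R=O(S^*)$.

\textbf{Estimation.}
In one trial, run \textsc{Many.Cliques} for every $m\in[n]$ and count the acceptances.
Let $\hat\lambda$ be the mean of $\lceil n^2\gamma^{-2}\ln(2/\delta)\rceil$ independent trials.
By Hoeffding's inequality, $|\hat\lambda-\lambda|\le\gamma$ with probability at least $1-\delta$.
In that case $\tilde S=CP(\hat\lambda+\gamma+2r/\beta)^r$ satisfies
\[
S_t\le\tilde S\le(1+\gamma\beta/r)^rS_t\le e^\gamma S_t .
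\]
The value $\tilde S$ is a nondecreasing function of the number of acceptances.
There are $O(n^3\gamma^{-2}\log(2/\delta))$ tests, and each costs $O(Mn^2)=O(n^{t+3})$.
\end{proof}

\textbf{Remark.}
The minimum of two $\beta$-smooth upper bounds is again one.
So $\min(S_t,S_{\rm lad})$ can be used in \textsc{FastCliqueDP}, at the combined cost of the two estimators, and it never exceeds the bound of \cite{NMV}.

\subsection{Unrestricted algorithms}
\label{sec:general}

We use the Strongish Planted Clique Hypothesis of \cite{MRS}, in a form with an explicit constant in the exponent.
Logarithms in this subsection are to base $2$.

\begin{quote}
(H) There are constants $a>0$ and $\zeta\in(0,1/2)$ for which no randomized algorithm with running time $O(N^{a\log N})$ distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a planted clique of size $\lceil N^\zeta\rceil$, with probability at least $2/3$ in both cases.
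\end{quote}

\begin{theorem}
\label{thm:general}
Assume (H).
Fix $k$, $t\ge2$ and $3\le s\le k-2$, and let $n^{-o(1)}\le\beta\le1$.
Suppose a randomized algorithm runs in time $O(n^t)$ and satisfies $LS(G)\le Y\le n^{k-2-s+o(1)}S^*(G)$ with probability at least $2/3$ on each $G$.
Then $s\le\sqrt{72kt/a}$.
\end{theorem}

\begin{proof}
The reduction is a standard graph product followed by a blow-up.
Let $c=\lfloor s/3\rfloor\ge s/6$, $D=\lceil3k/s\rceil\le4k/s$ and $\ell=\lceil3(\log N)/c\rceil$.
Given an instance on $N$ vertices, let $H$ have one vertex for each of its $\ell$-cliques.
Two of these are adjacent if they are disjoint and their union is a clique.
Pad $H$ with isolated vertices so that it has $N^\ell$ vertices.
Form $G$ by replacing each vertex with an independent set of size $N^{\ell(D-1)}$ and each edge with a complete bipartite graph.
Then $G$ has $n=N^{\ell D}$ vertices.

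In the planted case $H$ has a $k$-clique, so $LS(G)\ge n^{(1-1/D)(k-2)}\ge n^{k-2-s/3}$.
In the other case, with probability $1-o(1)$, the instance has no clique on $3\log N$ or more vertices.
Then $G$ has no $c$-clique, so $R(G)\le n^c\le n^{s/3}$, and the guarantee gives $Y\le n^{k-2-2s/3+o(1)}$.

We can therefore distinguish the two cases by comparing the median of three runs with $n^{k-2-s/2}$.
This takes time $n^{t+o(1)}\le N^{(72kt/s^2+o(1))\log N}$.
By (H), $72kt/s^2\ge a$.
\end{proof}

\section{Conclusions}

The ladder bound of \cite{NMV} can be looser than the smooth sensitivity by a factor of about $n^{k-3}$.
For monotone real circuits of size $n^t$ with $1\ll t\ll k$, the exponent can be lowered by $(1+o(1))\sqrt{2kt}$ and no further.
Under hypothesis (H), no algorithm of the same cost lowers it by more than $O(\sqrt{kt})$.
These are worst-case statements, and they are consistent with the good accuracy that \cite{NMV} reports on real networks.

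Three questions remain open: the exact trade-off when $t$ is proportional to $k$, the sharp constant for unrestricted algorithms, and whether the exponent in Theorem \ref{thm:lower}(b) is optimal.

\end{document}
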